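**Statistics**

Claude

*Autonomous unpublished manuscript*

# The minimax exponent for the noise density in heteroscedastic regression

**Abstract**

We study the estimation of the density of $\epsilon$ in the model $Y=b(X)+\sigma(X)\epsilon$, where $b$ and $\sigma$ are unknown. We determine the exponent of the minimax integrated quadratic risk. The result covers all Hölder regularities of $b$ and $\sigma$ when the density has between one and two derivatives, and all smoother densities when these regularities are at least half the dimension. The exponent depends on the number of moments of the noise, through three regimes. To attain it, we use the largest residuals to sharpen the estimate of $\sigma$.

**Résumé**

**L'exposant minimax pour la densité du bruit en régression hétéroscédastique.** Nous calculons l'exposant du risque minimax lorsque les fonctions de régression et d'échelle sont inconnues. Il dépend du nombre de moments du bruit, selon trois régimes.

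## Version française abrégée

On observe $n$ copies de $(X,Y)$, avec $Y=b(X)+\sigma(X)\epsilon$ et $X\in[0,1]^d$. Les fonctions $b$, $\sigma$ et la densité $f$ du bruit ont pour régularités $\alpha$, $s$ et $\beta\ge1$, et le bruit admet $p\ge4$ moments. Si $\beta\le2$, ou si $\alpha,s\ge d/2$, le risque minimax pour $f$ est donné par les formules (2) et (3) ci-dessous. La majoration utilise les oscillations de la queue de $f$ pour mieux estimer $\sigma$. La minoration montre que la phase d'une oscillation trop faible est indétectable.

## 1. Introduction

We observe $n$ independent copies of $(X,Y)$, where

$$Y=b(X)+\sigma(X)\epsilon,\qquad X\in[0,1]^d,\qquad \mathbb E\epsilon=0,\quad \mathbb E\epsilon^2=1, \tag{1}$$

and $\epsilon$ is independent of $X$. The target is the density $f$ of $\epsilon$. If $f$ has regularity $\beta$, an oracle who sees the errors has integrated quadratic risk of order $n^{-2\beta/(2\beta+1)}$, whatever the tails of $f$. We ask how much is lost because $b$ and $\sigma$ are unknown.

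For constant $\sigma$ and compactly supported noise, Plancade [10] bounds the risk of an estimator built on residuals by the oracle risk plus the risk of estimating $b$; see [11] for the pointwise risk. Efromovich [3] matches the oracle for a one-dimensional design under differentiability conditions, and also treats heteroscedastic models. Samb [12] and Györfi and Walk [6] give dimensions in which residual kernel estimators keep the oracle rate. The distribution function in (1) is studied in [1]. These works give sufficient conditions, and do not determine the cost of an unknown scale function.

Let $b$ and $\sigma$ have regularities $\alpha$ and $s$, and let $\epsilon$ have $p\ge4$ moments. Put $\gamma=\frac1{2\beta+1}+\frac1{2p}$ and

$$\nu=\begin{cases}\dfrac{s}{2s+d}\cdot\dfrac{2p}{2p+2\beta+1}&\text{if }\gamma\le\frac14,\\[2ex] \dfrac{s}{2s+d}\cdot\dfrac{p+6}{p+4\beta+2}&\text{if }\gamma>\frac14\text{ and }ps\ge3d,\\[2ex] \dfrac{2s}{(2\beta+1)(s+2\gamma d)}&\text{if }\gamma>\frac14\text{ and }ps<3d.\end{cases} \tag{2}$$

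We prove that the minimax risk is

$$\mathcal R_n=n^{-2\beta\min\left\{\frac1{2\beta+1},\ \frac{\alpha}{2\alpha+d},\ \nu\right\}+o(1)} \tag{3}$$

for all $\alpha,s>0$ if $1\le\beta\le2$, and for all $\beta\ge1$ if $\alpha,s\ge d/2$.

The term $\nu$ is the subject of this Note. For $\beta>1$ it is smaller than $s/(2s+d)$, so the scale function must be smoother than the regression function for the oracle exponent to hold. For example, let $\alpha=s=\beta=2$. The regression function would then allow $d\le6$. Yet the oracle exponent holds if and only if $d\le3$, or $d=4$ and $p\ge10$, or $d=5$ and $p\ge45/2$.

Two effects compete. An error $\tau$ on $\log\sigma$ moves a residual of size $R$ by $R\tau$, so the tails of $f$ are blurred more than its centre. On the other hand, a strong oscillation in the tails can be followed as $x$ varies, and it then reveals $\sigma$ more accurately than the usual rate $n^{-s/(2s+d)}$. The second effect produces the last two lines of (2).

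We keep from [10] the sample splitting and the description of the residual density as a mixture. Learning features of the noise in order to sharpen an estimator goes back to Stone [14]; see [2,5] for finite-sample results in the location model. Following an oscillation by continuity is the principle of phase unwrapping [8]. Random rough functions are used in [13,17] for lower bounds on variance estimation. The expansion in the proof of Theorem 4.5 is of random-cluster type [4].

## 2. Notations and estimators

We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$, $\operatorname{osc}u=\sup u-\inf u$, and $\mathcal H^s(L)$ for the Hölder ball of radius $L$ on $[0,1]^d$. Let

$$r_b=n^{-\alpha/(2\alpha+d)},\qquad r_\sigma=n^{-s/(2s+d)},\qquad \Delta=n^{-\nu}.$$

Fix a small $\kappa>0$, and put $\lambda=n^\kappa$, $K=6s+8$ and $\delta=1/\log n$. Throughout, $n$ is large. The constants $C,c>0$ may depend on $\kappa$ and on the parameters of the model. We write $A\preceq B$ if $A\le C\lambda^{K'}B$ with $K'$ independent of $\kappa$. A quantity is *negligible* if it is smaller than every power of $1/n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

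Let $\varphi,\psi_0$ be a compactly supported orthonormal scaling function and wavelet of class $C^M$, with $M\ge\beta+2+5/\kappa$. Then $\sum_j\varphi(\cdot-j)=1$, and $\psi_0$ has $M$ vanishing moments [7]. Let $R\ge1$ and $\ell\le1$ be powers of two. Denote by $\Pi_\ell$ the projection onto the span $V_\ell$ of the functions $\varphi(\cdot/\ell-j)$. The *block* $W(R,\ell)$ is the span of the functions $\psi_0(\cdot/\ell-j)$ with $R\le|j\ell|<2R$, or with $|j\ell|<2$ if $R=1$.

The estimator is defined for $s\le d$. Split the sample into six parts of equal size.

**Step 1: pilot estimators.** We use the median device of [9]. Divide the first part into $\lceil\lambda\rceil$ groups. In each cube of a regular partition with side of order $r_b^{1/\alpha}$, compute for every group the least-squares polynomial of degree $<\alpha$. Keep the one whose median uniform distance to the others is smallest. Truncation at $\pm L$ gives $\hat b$. Apply the same method to the variables $(Y_i-\hat b(X_i))^2$ of the second part, with $s$ in place of $\alpha$. Truncate to $[e^{-2L},e^{2L}]$ and call the result $e^{2g_0}$. Put

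$$\rho_b=\lambda r_b,\qquad \rho_\sigma=\lambda^2(r_\sigma+r_b^2),\qquad \mathcal G=\{g\in\mathcal H^s(L):\|g-g_0\|_\infty\le\rho_\sigma\}.$$

For a function $g$, let $\epsilon_i^g=(Y_i-\hat b(X_i))e^{-g(X_i)}$.

**Step 2: a test function for each block.** For a triple $(R,\ell,\tau)$ of powers of two, write $w=\ell/R$ and $k=n\tau^{d/s}$. The triple is *admissible* if

$$\lambda^K\le R\le n^2,\qquad \ell\le1,\qquad \tau\le r_\sigma,\qquad \rho_b\le R\tau\le\lambda^{-K}\ell,\qquad k\ge\lambda^K. \tag{4}$$

For each admissible triple, take a uniform $\tau$-net $\mathcal N\subset\mathcal G$ with $\log|\mathcal N|\le C\tau^{-d/s}$ ([16], Theorem 2.7.1). On the third part, maximize the empirical mean of $\psi(e^t\epsilon_i^g+z)$ over unit vectors $\psi\in W(R,\ell)$, $g\in\mathcal N$, $|t|\le1$ and $|z|\le\ell$. Retain only $\psi$.

**Step 3: a sharper scale function.** For the same triple, partition $[0,1]^d$ into dyadic cubes $Q$, called cells, with side $h\asymp\tau^{1/s}$. Let $g_Q$ be the Taylor polynomial of $g$ of degree $<s$ at the centre of $Q$.

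Consider polynomials $P$ of degree $<s$ with $\sup_Q|P-g_0|\le3$, and numbers $|z|\le2\lambda\ell$. Let $\hat m_Q(P,z)$ be the mean of $\psi(\epsilon_i^P+z)$ over the points of the fourth part with $X_i\in Q$. Let $\hat V$ be the supremum over $Q,P,z$ of the corresponding means of $\psi^2$, and put

$$\hat v=\lambda^2\Big(\sqrt{\hat V/k}+\frac1{k\sqrt\ell}\Big).$$

The triple *accepts* $g\in\mathcal G$ if, possibly after replacing $\psi$ by $-\psi$, there are $N>0$, $|t_0|\le2$ and $|z_0|\le\lambda\ell$ such that, for all cells $Q,Q'$:

- (A1) $\hat v\le N\tau/w$;
- (A2) $|\hat m_Q(P,z)|\le(1+\delta)N$ whenever $\sup_Q|P+t_0-g_0|\le1/\lambda$ and $|z-z_0|\le\ell$;
- (A3) $\hat m_Q(g_Q-t_0,z_0)\ge N$;
- (A4) $|\hat m_Q(g_Q-t_0-t,z_0)-\hat m_{Q'}(g_{Q'}-t_0-t,z_0)|\le\lambda^2N\tau/w$ for $|t|\le1/(4\lambda)$.

Thus, after rescaling by $g$, all cells must show the same curve, with a peak of nearly maximal height. Let $\hat g$ be a function accepted by a triple with the smallest possible $\tau$. If nothing is accepted, let $\hat g=g_0$.

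**Step 4: the density.** On the fifth part, compute median-of-means estimates $\hat a_1,\hat a_2$ of the first two moments of $\epsilon^{\hat g}$, using $\lceil\lambda\rceil$ groups. On the sixth part, put $\hat\epsilon_i=(\epsilon_i^{\hat g}-\hat a_1)/\sqrt{\hat a_2}$. Our estimator $f^*$ is the projection density estimator on $V_{\ell_n}$ computed from the $\hat\epsilon_i$, where $\ell_n\asymp n^{-1/(2\beta+1)}$. If some step is undefined, put $f^*=0$. All searches can be restricted to countable dense sets. The value of $p$ is not used.

## 3. Assumptions

Fix $\alpha,s>0$, $\beta\ge1$, $p\ge4$, and $L$ larger than a constant depending on $\beta$ and $p$.

- $H_{\rm frame}$: $X$ has an unknown density on $[0,1]^d$ with values in $[1/L,L]$. Moreover $b\in\mathcal H^\alpha(L)$ and $\log\sigma\in\mathcal H^s(L)$.
- $H_{\rm noise}$: $\epsilon$ is independent of $X$, with $\mathbb E\epsilon=0$, $\mathbb E\epsilon^2=1$ and $\mathbb E|\epsilon|^p\le L$. Its density $f$ has norm at most $L$ in the Besov space $B^\beta_{2,\infty}(\mathbb R)$.

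The minimax risk is $\mathcal R_n=\inf_{\hat f}\sup\mathbb E\|\hat f-f\|^2$, where the supremum is over all models satisfying these assumptions.

## 4. Tools

In Step 1, a given group has a well-conditioned Gram matrix in a given cube with probability tending to one. The responses have bounded conditional variance, since $p\ge4$. By Chebyshev's inequality, with probability at least $3/4$, the fit has uniform error $O(\sqrt\lambda\,r_b)$ for $b$ and $O(\sqrt\lambda\,r_\sigma+\lambda r_b^2)$ for $\sigma^2$. Hoeffding's inequality over the groups gives, w.o.p.,

$$\|\hat b-b\|_\infty\le\rho_b,\qquad \log\sigma\in\mathcal G.$$

We condition on this event, and take $\kappa$ so small that $\rho_b,\rho_\sigma\le\lambda^{-2}$.

Let $\Theta(R,\ell)$ be the norm of the projection of $f$ onto $W(R,\ell)$. The Besov bound and the moment bound give, respectively,

$$\Theta(R,\ell)\le C\ell^\beta,\qquad \Theta(R,\ell)\le CR^{-p}\ell^{-1/2}. \tag{5}$$

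A weighted geometric mean of these two bounds gives

$$\Theta(R,\ell)\le C(\ell/R)^{\beta'},\qquad \beta'=\frac{2p\beta}{2p+2\beta+1}. \tag{6}$$

Let $D(R,\ell)$ be the supremum of $\mathbb P(\epsilon\in I)/\ell$ over intervals $I$ of length $\ell$ contained in $\{2^{-9}R\le|x|\le2^9R\}$.

**Lemma 4.1.** *Let $(R,\ell,\tau)$ be admissible and let $\psi\in W(R,\ell)$ have norm one. For $|t|\le4$ and $|z|\le3\lambda\ell$, put $m(t,z)=\mathbb E\psi(e^t\epsilon+z)$.*

(a) *Let $\mathcal B$ be a rectangle in this domain with sides at least $w$ and $\ell$, and let $S=\sup_{\mathcal B}|m|$. On $\mathcal B$,*

$$|\partial_t^i\partial_z^jm|\le C(S+n^{-2})(\lambda/w)^i(\lambda/\ell)^j,\qquad i+j\le2.$$

*If $S\ge1/n$, then $\mathcal B$ contains a rectangle with sides $\lambda^{-2}w$ and $\lambda^{-2}\ell$ on which $m$ has constant sign and $|m|\ge(1-C/\lambda)S$.*

(b) *Every interval $I\subset[-4,4]$ of length $\lambda w$ carries a probability density $\chi_I\le2/|I|$ such that $|\int\chi_I(t)m(t,z)\,dt|\le n^{-2}$.*

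(c) *We have $\|\psi\|_\infty\le C\ell^{-1/2}$ and $\mathbb E\psi^2(e^t\epsilon+z)\le CD(R,\ell)$.*

**Proof.** The supports of the wavelets have bounded overlap. This gives (c), as well as $\|\psi^{(j)}\|_\infty\le C\ell^{-j-1/2}$ for $j\le M$.

In the variables $(t/w,z/\ell)$, the derivatives of $m$ of order $M$ are therefore at most $C\ell^{-1/2}\le C\sqrt n$. Apply Taylor's formula and Markov's inequality for polynomials on squares of side $1/\lambda$. A derivative of order $j\le2$ is then at most $C(\lambda^jS+\lambda^{j-M}\sqrt n)$. This proves the bound in (a). The last assertion of (a) follows by applying it near a point where $|m|=S$.

For (b), let $\chi_I$ be a fixed smooth bump rescaled to $I$. The function $\psi(\cdot+z)$ is the $M$-th derivative of a function bounded by $C\ell^{M-1/2}$ and supported where $|y|\asymp R$. For $x\ne0$,

$$\int\chi_I(t)\psi(e^tx+z)\,dt=\int_{y/x>0}\chi_I\big(\log(y/x)\big)\,\psi(y+z)\,\frac{dy}{|y|}.$$

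After $M$ integrations by parts, this is at most $C\ell^{-1/2}\lambda^{-M}\le n^{-2}$ in absolute value. Now integrate against $f(x)$. □

Call an admissible triple *visible* if

$$\Theta(R,\ell)\,\frac\tau w\ge\lambda^4v,\qquad\text{where } v=\sqrt{D(R,\ell)/k}+\frac1{k\sqrt\ell}. \tag{7}$$

Let $U$ be the smallest $\tau$ that occurs in a visible triple, with $U=r_\sigma$ if there is none. The number $U$ depends on $f$ and is not random.

**Theorem 4.2.** *Assume $H_{\rm frame}$, $H_{\rm noise}$ and $s\le d$. Then w.o.p. $\operatorname{osc}(\log\sigma-\hat g)\preceq U+r_b^2$.*

**Proof.** There are $O(\log^3n)$ admissible triples. Fix one, and let $m$ be the function of Lemma 4.1 for the $\psi$ found in Step 2.

*Concentration.* Given $\psi$ and the number of points in $Q$, the expectation of $\hat m_Q(P,z)$ is

$$m_Q(P,z)=\mathbb E\big[m\big(\log\sigma(X)-P(X),\ z+(b-\hat b)(X)e^{-P(X)}\big)\,\big|\,X\in Q\big].$$

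The perturbation of $z$ is $O(\rho_b)$, and $\rho_b/\ell\le\tau/w\le\lambda^{-K}$ by (4).

W.o.p. every cell contains of order $k$ points. The parameters $(P,z)$ range over a bounded set of fixed dimension, and the summands are Lipschitz in them with a constant polynomial in $n$. Let $V$ be the population version of $\hat V$. Bernstein's inequality on a grid gives, w.o.p. and uniformly in $Q,P,z$,

$$|\hat m_Q-m_Q|\le C\Big(\sqrt{\lambda V/k}+\frac{\lambda}{k\sqrt\ell}\Big),\qquad |\hat V-V|\le\frac V2+\frac{C\lambda}{k\ell}.$$

Together with Lemma 4.1(c), this yields

$$|\hat m_Q-m_Q|\le\hat v\le\lambda^3v. \tag{8}$$

*Accepted functions are accurate.* Suppose that $g$ is accepted, and put $u=\log\sigma-g$. Then $u\in\mathcal H^s(2L)$ and $\|u\|_\infty\le2\lambda^{-2}$. We show that $\operatorname{osc}u\le\lambda^K\tau$.

By (A1), $N\ge1/n$. Let $\mathcal B=\{|t-t_0|\le1/(2\lambda),\ |z-z_0|\le\ell\}$ and $S=\sup_{\mathcal B}|m|$. If $S>N$, let $(t,z)$ be the centre of the small rectangle in Lemma 4.1(a), and take $P=(\log\sigma)_Q-t$. Then $m_Q(P,z)$ is an average of values of $m$ on that rectangle. By (A1), (A2) and (8), we obtain $S\le(1+2\delta)N$ in all cases.

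Put $F(t)=m(t_0+t,z_0)$. Lemma 4.1(a) gives $|F'|\le C\lambda N/w$ and $|F''|\le C\lambda^2N/w^2$ for $|t|\le1/(2\lambda)$. It also gives, for $|t|\le1/(4\lambda)$,

$$\hat m_Q(g_Q-t_0-t,z_0)=\mathbb E[F(u(X)+t)\mid X\in Q]+O(\lambda N\tau/w). \tag{9}$$

The function $\bar F=(1+2\delta)N-F$ is nonnegative on this range. By (A3), (9) and the bounds on the design density,

$$\int_Q\bar F(u(x))\,dx\le C\delta N|Q|\qquad\text{for every cell }Q. \tag{10}$$

On the other hand, Lemma 4.1(b) shows that

$$\int_I\bar F\ge N|I|/6\qquad\text{for every interval }I\text{ of this range with }|I|\ge\lambda w. \tag{11}$$

Let $Q^+$ be a dyadic cube with side $H\asymp\lambda^6h$. On $Q^+$, the function $u$ is within $C\lambda^{6s}\tau\le C\lambda^{-8}w$ of a polynomial $P$ of degree $<s$. Hence (10) gives $\int_{Q^+}\bar F(P)\le C\delta N|Q^+|$.

Let $O=\operatorname{osc}_{Q^+}P$. By equivalence of norms on polynomials, there is a subcube of side $cH$ on which one partial derivative of $P$ has absolute value between $cO/H$ and $CO/H$. If $O$ exceeds a large constant times $\lambda w$, then along each segment of the subcube in that direction, $P$ sweeps monotonically an interval of length at least $\lambda w$. A change of variable and (11) then give $\int_{Q^+}\bar F(P)\ge cN|Q^+|$, which is a contradiction. Using Markov's inequality for the second bound, we conclude that for cells $Q\subset Q^+$,

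$$\operatorname{osc}_{Q^+}u\le C\lambda w,\qquad \operatorname{osc}_Qu\le C\lambda^{-6}\operatorname{osc}_{Q^+}u+C\lambda^{6s}\tau. \tag{12}$$

Put $T=\min(\operatorname{osc}u,\lambda^{-4}w)$, and suppose that $T\ge\lambda^{6s+4}\tau$. Then (12) gives $\operatorname{osc}_Qu\le CT/\lambda$ on every cell.

By (A3) and (9), $F\ge N/2$ at some value of $u$. By Lemma 4.1(b), $F\le n^{-2}$ at a point within distance $\lambda w$ of that value. Hence $|F'(t_*)|\ge N/(3\lambda w)$ at an intermediate point $t_*$. The bound on $F''$ shows that $F'$ keeps its sign, with $|F'|\ge N/(4\lambda w)$, on $[t_*-2T,t_*+2T]$.

Since $u$ is continuous on a connected set, there are points $x\in Q$ and $x'\in Q'$ with $u(x')-u(x)=T$. For $t=t_*-u(x)$, the expectations in (9) for $Q$ and $Q'$ differ by at least $NT/(8\lambda w)$. Then (A4) gives $T\le C\lambda^3\tau$, a contradiction. Thus $T<\lambda^{6s+4}\tau\le\lambda^{-4}w$, and so $\operatorname{osc}u=T\le\lambda^K\tau$.

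*A visible triple accepts $\log\sigma$.* Since $s\le d$, the block has dimension $2/w\le\tau^{-d/s}=n/k$. Apply Bernstein's inequality to a $1/2$-net of its unit sphere, to $\mathcal N$, and to a grid of $(t,z)$. W.o.p., all the empirical means of Step 2 are within $C\lambda v$ of their expectations.

Apply Lemma 4.1(a) to the normalized projection of $f$ onto the block, on the rectangle $|t|\le1$, $|z|\le\ell$. There $S\ge\Theta=\Theta(R,\ell)\ge\lambda^4/n$. Choose $g\in\mathcal N$ within $\tau$ of $\log\sigma$, and $(t,z)$ at the centre of the small rectangle. With the appropriate sign, this gives an expectation of at least $\Theta/2$. By (7), the maximizer in Step 2 has expectation at least $\Theta/3$. Hence $m(t,z)\ge\Theta/3$ at some point with $|t|\le3/2$ and $|z|\le2\ell$.

Starting from this point, move by at most $2/\lambda$ in $t$ and $2\ell$ in $z$ whenever this multiplies $|m|$ by more than $1+\delta/3$. Since $|m|\le C\sqrt n$, the process stops after $O(\log^2n)$ moves. Its final point satisfies $|t_0|\le2$ and $|z_0|\le\lambda\ell$.

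Choose the sign of $\psi$ so that $m(t_0,z_0)>0$, and put $N=m(t_0,z_0)/(1+\delta/3)$. Then (A1) follows from (7) and (8). Within one move of $(t_0,z_0)$ we have $|m|\le(1+\delta/3)^2N$, which gives (A2). It also gives (9) with $u=0$, and hence (A3) and (A4).

*Conclusion.* If a visible triple exists, $\hat g$ is accepted by a triple with $\tau\le U$, so $\operatorname{osc}(\log\sigma-\hat g)\le\lambda^KU$. Otherwise $U=r_\sigma$, and the oscillation is at most $4\rho_\sigma$. □

The next lemma explains formula (2). Put $\Omega(\mu,k)=\min(\mu^2,\mu^{1/2}k^{-3/2})$.

**Lemma 4.3.** *For all $0<\tau\le r_\sigma$,*

$$\Omega\big((\tau/\Delta)^p,\,n\tau^{d/s}\big)\le\Delta^{2\beta+1},$$

*with equality at some $\tau_*\le r_\sigma$ which is a fixed power of $n$. Moreover $\Delta\ge r_\sigma$. If $(p-2)(\beta-2)\le5$, then $\Delta^\beta\ge r_\sigma^2$.*

**Proof.** The solution $y$ of $\Omega((\tau/y)^p,n\tau^{d/s})=y^{2\beta+1}$ is $\min(y_1,y_2)$, where

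$$y_1(\tau)=\tau^{2p/(2p+2\beta+1)},\qquad y_2(\tau)=\big(n^{-3}\tau^{p-3d/s}\big)^{1/(p+4\beta+2)}.$$

We must show that $\Delta$ is its maximum over $\tau\le r_\sigma$. We have $y_2(r_\sigma)=r_\sigma^{(p+6)/(p+4\beta+2)}$, and $y_1(r_\sigma)\le y_2(r_\sigma)$ exactly when $\gamma\le1/4$. In that case the maximum is $y_1(r_\sigma)$.

If $\gamma>1/4$ and $ps\ge3d$, both functions are nondecreasing and the maximum is $y_2(r_\sigma)$. If $\gamma>1/4$ and $ps<3d$, then $y_2$ is decreasing and the maximum is reached where $y_1=y_2$. These three values are those of (2). The last two assertions follow from $\Delta\ge\min(y_1(r_\sigma),y_2(r_\sigma))$. □

We now show that the part of $f$ still blurred after Step 3 is small.

**Proposition 4.4.** *For $R\le n$ and $1/n\le\ell\le1$,*

$$\Theta(R,\ell)\min(1,RU/\ell)^2\preceq\Delta^\beta+r_b^{\beta\wedge2}+r_\sigma^2.$$

**Proof.** If $(p-2)(\beta-2)>5$, then $\beta'>2$, and (6) bounds the left side by $CU^2$. We therefore assume $(p-2)(\beta-2)\le5$.

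Choose a power of two $\tau$ such that $y=R\tau$ lies between $\frac12$ and $1$ times $\lambda^{-K-1}\min(RU,\ell)$. Then $\tau<U$ and $y\le\ell$. It suffices to bound $\mathcal E=\Theta(R,\ell)(y/\ell)^2$.

By (5), $\mathcal E\le Cy^{\beta\wedge2}$. This is enough if $R<\lambda^{K+1}$ or $y<\lambda\rho_b$, because then $y\preceq r_\sigma+r_b$. Assume that neither holds, and put $\mu=R^{-p}$ and $k=n\tau^{d/s}$. We claim that

$$\Theta(R,\ell)\preceq\ell\,\Gamma,\qquad \Gamma=y^{-3/2}\big(\mu^{1/4}k^{-3/4}+k^{-1}\big). \tag{13}$$

If $k<\lambda^K$, this follows from (5). So let $k\ge\lambda^K$. For $0\le i\le J=\lfloor\frac1{12}\log_2\lambda\rfloor$, define

$$G_i=\max\big\{\Theta(R',\ell')/\ell':\ 2^{-12i}\le R'/R\le2^{12i},\ \ell\le\ell'\le1\big\}.$$

Take a pair $(R',\ell')$ occurring in $G_i$, with $i<J$. We first bound $D(R',\ell')$.

For a small $c>0$, the function $\chi(x)=\sum_je^{-c|j-j_0|}\varphi(x/\ell'-j)$ belongs to $V_{\ell'}$ and satisfies $\chi(x)\asymp e^{-c|x/\ell'-j_0|}$. Since $\int\chi f=\int\chi\,\Pi_{\ell'}f$ and $|\Pi_{\ell'}f|\le C/\ell'$,

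$$D(R',\ell')\le CR'^{-p}+C\sup\big\{|\Pi_{\ell'}f(x)|:2^{-10}R'\le|x|\le2^{10}R'\big\}.$$

On this set $|\Pi_{\ell'}f|\le CR'^{-p}/\ell'$. Summing the wavelet levels between $\ell'$ and any dyadic $\ell_1\in[\ell',1]$ also gives

$$|\Pi_{\ell'}f|\le C\big(R'^{-p}/\ell_1+G_{i+1}\sqrt{\ell_1}\big).$$

Optimizing over $\ell_1$, we obtain $D(R',\ell')\preceq\mu+\mu^{1/3}G_{i+1}^{2/3}$.

The triple $(R',\ell',\tau)$ is admissible. It is not visible, since $\tau<U$. The failure of (7) gives

$$G_i\preceq\frac{\mu^{1/2}+\mu^{1/6}G_{i+1}^{1/3}}{y\sqrt k}+\frac1{ky^{3/2}}\le\Gamma+\Gamma^{2/3}G_{i+1}^{1/3},$$

where we used $y^2\mu k=R^{2-p}\tau^2k\le1$. Thus the numbers $x_i=\max(1,G_i/\Gamma)$ satisfy $x_i\le\Lambda x_{i+1}^{1/3}$ for a common $\Lambda\preceq1$. Since $x_J\le Cn$, we get $x_0\le\Lambda^{3/2}(Cn)^{3^{-J}}\preceq1$. This proves (13).

Write $y=\Delta/A$, $\ell=B\Delta$ and $\mu_0=(\tau/\Delta)^p$. Then $AB\ge1$ and $\mu=A^p\mu_0$. The first bound in (5) gives

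$$\mathcal E/\Delta^\beta\le CB^\beta(AB)^{-2}. \tag{14}$$

If $\mu_0k\le1$, Lemma 4.3 gives $\mu_0\le\Delta^{\beta+1/2}$. Otherwise it gives $k^{-1}\le\mu_0^{1/4}k^{-3/4}\le\Delta^{\beta+1/2}$. Using (5) in the first case and (13) in the second, we find

$$\mathcal E/\Delta^\beta\preceq\max\Big\{A^{p-2}B^{-5/2},\ \frac{A^{1/2}(1+A^{p/4})}{AB}\Big\}. \tag{15}$$

If $A\le1$, the right side of (15) is at most $2$. If $A>1$, the right side of (14) is bounded, unless $B>1$ and $A^2<B^{\beta-2}$. In that remaining case,

$$A^{p-2}\le B^{(p-2)(\beta-2)/2}\le B^{5/2},$$

so the right side of (15) is again at most $2$. □

The lower bounds rest on the following result. Put $\Phi_w(z)=1/(\pi w\cosh(z/w))$ and $w_0=1/(2p+2\beta+4)$. For $0<\mu\le1/2$, $0<w\le w_0$ and $z_0\in\mathbb R$, let

$$q_\theta(z)=(1-\mu)\Phi_{w_0}(z)+\mu\,\Phi_w(z-z_0)\Big\{1+a\sin\Big(\frac{z-z_0}\tau+\theta\Big)\Big\}.$$

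When $0\le a\le1$, both $q_0$ and $q_\pi$ are probability densities.

**Theorem 4.5.** *Let $s,\zeta>0$. Suppose that $\tau\ge n^{-C}$ and*

$$0\le a\le\tau/w\le Cn^{-\zeta},\qquad n\tau^{2+d/s}(1+\mu/w^2)\le Cn^{-\zeta}.$$

*Consider $n$ observations $(X_i,Z_i)$, where $X_i$ is uniform and $Z_i-g(X_i)$ is an independent noise with density $q_\theta$. There is a prior for $g$ on $\mathcal H^s(1)$ such that the total variation distance between the two mixtures, for $\theta=0$ and $\theta=\pi$, tends to zero.*

**Proof.** Put $A=\lambda\tau$. Let $\phi$ be smooth and compactly supported on $\mathbb R^d$, with $\sum_j\phi(\cdot-j)=1$. Let the $\xi_j$ be independent, with a fixed smooth density supported in $[-1,1]$. The prior is the law of

$$g(x)=A\sum_{j\in\mathbb Z^d}\xi_j\,\phi(x/h-j).$$

Here $1/h$ is an integer, and $h\asymp A^{1/s}$ is large enough for $g\in\mathcal H^s(1)$.

W.o.p. every cell $Q$ of side $h$ contains at most $k=\lambda(1+nh^d)$ design points. We condition on such a design. If $\kappa$ is small enough in terms of $\zeta$, then

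$$A/w\le\lambda^{-2},\qquad kA^2(1+\mu/w^2)\le\lambda^{-4}. \tag{16}$$

Let $\mathsf P_Q^\theta(g)$ be the law of the responses in $Q$. Let $\mathsf P_Q^\circ$ be their law when $g=0$ and $a=0$, and let $q^\circ$ be the corresponding noise density.

*Each cell is nearly uninformative.* Let $\omega(z)\in[0,1]$ be the share of the second component in $q^\circ(z)$. Under $\mathsf P_Q^\circ$, we have $\mathbb E\omega(Z_i)=\mu$. For $\theta\in\{0,\pi\}$, the variables $q_\theta(Z_i-g(X_i))/q^\circ(Z_i)-1$ are centred and bounded by $CA(1+\omega(Z_i)/w)$.

By (16), these variables are $O(\lambda^{-2})$, and the sum of their variances is $O(\lambda^{-4})$. Bernstein's inequality for the log-likelihood ratio shows that the likelihood ratio is below $1-1/\lambda$ with negligible probability. Therefore, uniformly in $g$,

$$\mathsf P_Q^\theta(g)=(1-\lambda^{-1})\,\mathsf P_Q^\circ+\lambda^{-1}\,\mathsf S_Q^\theta(g), \tag{17}$$

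where $\mathsf S_Q^\theta(g)$ is a signed measure of mass one with a negligible negative part.

*Boundedly many cells do not reveal $\theta$.* Fix an integer $m_0$ and a set of at most $m_0$ cells. With $i$ running over their design points, put

$$\Lambda(\theta)=\mathbb E_g\prod_iq_\theta(z_i-g(X_i)).$$

This is a $2\pi$-periodic function of $\theta$ with values in $L^1$. Only boundedly many $\xi_j$ are involved. Replace each of them by $\xi_j+\theta/\lambda$, which adds $\theta\tau$ to $g$ on these cells. After this change of variables, the prior density is translated, and $q_\theta$ is replaced by

$$\tilde q_\theta(z)=(1-\mu)\Phi_{w_0}(z-\theta\tau)+\mu\,\Phi_w(z-z_0-\theta\tau)\Big\{1+a\sin\frac{z-z_0}\tau\Big\}.$$

The oscillating factor no longer depends on $\theta$. The $j$-th derivative in $\theta$ of the translated prior density has $L^1$ norm at most $C_j\lambda^{-j}$.

Since $|\Phi_w^{(j)}|\le C_jw^{-j}\Phi_w$, we have

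$$|\partial_\theta^j\log\tilde q_\theta|\le C_j\tau^j(1+\tilde\omega/w^j),$$

where $\tilde\omega$ is the share of the second component in $\tilde q_\theta$. The Fourier transform of $\Phi_1$ decays exponentially. Hence $\int\tilde q_\theta-1$ and its derivative in $\theta$ are negligible.

Under the normalized product of the densities $\tilde q_\theta$, consider $T_j=\sum_i\partial_\theta^j\log\tilde q_\theta(z_i)$. By (16), its terms are $O(\lambda^{-2j})$. For $j\ge2$, the sum of their absolute means is $O(\lambda^{-2j})$. For $j=1$, the mean is negligible and the variance is $O(\lambda^{-4})$. By Bernstein's inequality, every moment of $\lambda^{2j}T_j$ is bounded.

The formula of Faà di Bruno now shows that $\partial_\theta^j\prod_i\tilde q_\theta(z_i)$ has $L^1$ norm at most $C_j\lambda^{-2j}$. By Leibniz's rule, $\|\Lambda^{(j)}(\theta)\|_1\le C_j\lambda^{-j}$ for every $j$. A derivative of a periodic function has mean zero, so

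$$\sup_\theta\|\Lambda^{(j)}\|_1\le2\pi\sup_\theta\|\Lambda^{(j+1)}\|_1,\qquad j\ge1.$$

It follows that $\|\Lambda(0)-\Lambda(\pi)\|_1$ is negligible.

*Assembling the cells.* Expand the product of (17) over all cells. This amounts to marking each cell independently with probability $1/\lambda$, and using $\mathsf S_Q^\theta(g)$ on the marked cells and $\mathsf P_Q^\circ$ on the others. The number of cells is polynomial in $n$, so each resulting product has total variation norm at most $2$.

Call two cells adjacent if some $\phi(\cdot/h-j)$ is nonzero on both. The probability that a connected cluster of marked cells has more than $m_0$ elements is at most $h^{-d}(C/\lambda)^{m_0}$. This tends to zero for a large fixed $m_0$.

For any other marking, the average over $g$ factorizes over the clusters, because they involve disjoint sets of coefficients. In one cluster, substitute $\mathsf S_Q^\theta=\lambda\mathsf P_Q^\theta-(\lambda-1)\mathsf P_Q^\circ$. By the preceding step, the factors for $\theta=0$ and $\theta=\pi$ differ by at most $(2\lambda)^{m_0}$ times a negligible quantity. Summing over the clusters completes the proof. □

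## 5. Main results

**Theorem 5.1.** *Assume $H_{\rm frame}$ and $H_{\rm noise}$, and let $\zeta>0$.*

(i) *Even if the design is known to be uniform,*

$$\mathcal R_n\ge c\,n^{-2\beta/(2\beta+1)}+c\,n^{-\zeta}\big(r_b^{2\beta}+\Delta^{2\beta}\big).$$

(ii) *If $s\le d$ and $\kappa$ is small enough, then uniformly over the model,*

$$\mathbb E\|f^*-f\|^2\le C\,n^{-2\beta/(2\beta+1)}+C\,n^{\zeta}\big(r_b^{2\beta}+\Delta^{2\beta}+r_b^4+r_\sigma^4\big).$$

(iii) *Formula (3) holds whenever both of the following conditions are met:*

- *$\beta\le2$ or $\alpha\ge d/2$;*
- *$(p-2)(\beta-2)\le5$ or $s\ge d/2$.*

**Remark 1.** In the range of (iii), the oracle exponent is attainable if and only if $\alpha\ge d/(2\beta-1)$ and $s\ge s^*$. Solving $\nu=1/(2\beta+1)$ gives

$$\frac{s^*}d=\begin{cases}\dfrac{\gamma}{1-2\gamma}&\text{if }\gamma\le\frac14,\\[1.5ex] 2\gamma&\text{if }\gamma>\frac14\text{ and }p\le2\beta+1,\\[1ex] \dfrac{p+4\beta+2}{(2\beta-1)p+4\beta+2}&\text{if }\gamma>\frac14\text{ and }p>2\beta+1.\end{cases}$$

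Note that $s^*\le d$. If $\beta>1$ and both inequalities are strict, (ii) gives the oracle rate up to a constant. For $\beta=2$, the ratio $s^*/d$ equals $13/20$ at $p=4$, $1/2$ at $p=10$ and $2/5$ at $p=45/2$, and it decreases to $1/3$. This gives the example of the introduction.

**Remark 2.** Outside the range of (iii), both bounds remain valid, but the terms $r_b^4$ and $r_\sigma^4$ may dominate. We do not determine the exponent in that case, nor the factor $n^{o(1)}$ in (3). The estimator uses the regularities, and we make no claim about its computational cost.

**Proof of Theorem 5.1.** *Upper bound.* W.o.p., $\hat a_1$ and $\hat a_2$ are within $\lambda n^{-1/2}$ of their targets, since $p\ge4$. Condition on the first five parts, on this event and on that of Theorem 4.2. The complement contributes a negligible amount, because $\|f^*\|^2\le C/\ell_n$.

The final residuals are independent copies of $e^{u(X)}\epsilon+z(X)$, where

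$$u=\log\sigma-\hat g-\tfrac12\log\hat a_2,\qquad z=\big((b-\hat b)e^{-\hat g}-\hat a_1\big)/\sqrt{\hat a_2}.$$

Put $\eta=n^{-1/2}+r_b^2+r_\sigma^2$. The target of $\hat a_2$ is $\mathbb Ee^{2(\log\sigma-\hat g)(X)}+O(\rho_b^2)$. Half its logarithm is $\mathbb E(\log\sigma-\hat g)(X)+O(\rho_\sigma^2+\rho_b^2)$. Together with Theorem 4.2, this gives

$$|\mathbb Eu(X)|+|\mathbb Ez(X)|\preceq\eta,\qquad \|u\|_\infty\preceq U+\eta,\qquad \|z\|_\infty\preceq r_b. \tag{18}$$

The density of the residuals is $\mathcal Tf$, where

$$\mathcal TF(y)=\mathbb E\big[e^{-u(X)}F\big(e^{-u(X)}(y-z(X))\big)\big].$$

The operator $\mathcal T$ is bounded on $L^2$. The variance and approximation bounds for a projection estimator give

$$\mathbb E\|f^*-f\|^2\le\frac C{n\ell_n}+C\ell_n^{2\beta}+2\|\mathcal Tf-f\|^2. \tag{19}$$

Let $F$ be the projection of $f$ onto $W(R,\ell)$. It is supported in $[-CR,CR]$, and $\|F^{(j)}\|\le C\Theta(R,\ell)\ell^{-j}$ for $j\le2$. A second-order Taylor expansion in $(u,z)$, with (18), yields

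$$\|\mathcal TF-F\|\preceq\Theta(R,\ell)\Big\{\min\Big(1,\frac{R\eta}\ell\Big)+\min\Big(1,\frac{r_b}\ell\Big)^2+\min\Big(1,\frac{RU}\ell\Big)^2\Big\}.$$

By (6), the first term contributes at most $C\eta^{\beta'\wedge1}$. By (5), the second contributes at most $Cr_b^{\beta\wedge2}$. Proposition 4.4 bounds the third for the $O(\log^2n)$ blocks with $R\le n$ and $\ell\ge1/n$.

By (5), the remaining blocks have total norm $O(1/n)$. Finally, $\Pi_1f$ and its first two derivatives are $O((1+|y|)^{-4})$, so the same expansion gives $\|\mathcal T\Pi_1f-\Pi_1f\|\preceq\eta$. Altogether,

$$\|\mathcal Tf-f\|\preceq\eta^{\beta'\wedge1}+r_b^{\beta\wedge2}+\Delta^\beta+r_\sigma^2.$$

For $\beta\ge1$ and $p\ge4$, we have $\beta'\wedge1>2\beta/(2\beta+1)$ and $2(\beta'\wedge1)\ge\beta\wedge2$. Also $r_\sigma\le\Delta$. Substituting in (19) and taking $\kappa$ small proves (ii).

*Lower bound: the scale term.* Let $\tau_*$ be given by Lemma 4.3, and let $k_*=n\tau_*^{d/s}$, so that $k_*\tau_*^2\le1$. For a small $\zeta'>0$, put

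$$R=\frac\Delta{\tau_*}\ge1,\qquad \mu=\frac{R^{-p}}2,\qquad z_0=\log R,\qquad w=\frac{w_0}2\,\tau_*\sqrt{1+k_*\mu},$$

$$\tau=n^{-\zeta'}\tau_*,\qquad a_*=\tau_*/w,\qquad a=n^{-\beta\zeta'}a_*.$$

The hypotheses of Theorem 4.5 hold. By the equality in Lemma 4.3,

$$\frac{\mu^2a_*^2}{Rw}\asymp\frac{\mu^2(1+k_*\mu)^{-3/2}}{\Delta}\asymp\Delta^{2\beta}. \tag{20}$$

For $\theta\in\{0,\pi\}$, consider the symmetric density $h_\theta(x)=q_\theta(\log|x|)/(2|x|)$. Its $p$-th absolute moment is at most $C(1+\mu R^p)\le C$, and its variance $v_\theta$ is of order one.

The first component of $h_\theta$ has bounded Sobolev norm of order $\lceil\beta\rceil$, by the choice of $w_0$. The second is the sum of a non-oscillating part and an oscillating part. For $j\le\lceil\beta\rceil$, their $j$-th derivatives have $L^2$ norms at most

$$C\mu(Rw)^{-1/2}(Rw)^{-j}\qquad\text{and}\qquad C\mu a(Rw)^{-1/2}(R\tau)^{-j}.$$

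By interpolation, these bounds also hold at the order $j=\beta$. There, by (20), they are at most $Ca_*^{\beta-1}\le C$ and $C$. The $L^2$ norms are then bounded too, as one sees by distinguishing $Rw\le1$ from $Rw>1$. Hence $h_\theta$ is bounded in $B^\beta_{2,\infty}$. Moreover,

$$\|h_0-h_\pi\|^2\asymp\frac{\mu^2a^2}{Rw}\asymp n^{-2\beta\zeta'}\Delta^{2\beta}.$$

The difference

$$v_0-v_\pi=2\mu aR^2\int e^{2wt}\Phi_1(t)\sin(wt/\tau)\,dt$$

is negligible, by repeated integration by parts. Since $\|xh_\theta'\|$ is at most polynomial in $n$, the standardized densities $f_\theta(x)=\sqrt{v_\theta}\,h_\theta(\sqrt{v_\theta}\,x)$ have the same order of separation. They satisfy $H_{\rm noise}$.

Take $b=0$ and $\sigma=\sqrt{v_\theta}\,e^g$, with $g$ drawn from the prior of Theorem 4.5. The sign of $Y$ is then an independent fair sign, and $\log|Y|-g(X)$ has density $q_\theta$. By Theorem 4.5, the two mixtures are at total variation distance $o(1)$. Le Cam's two-point argument gives $\mathcal R_n\ge cn^{-2\beta\zeta'}\Delta^{2\beta}$.

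*Lower bound: the other terms.* Apply Theorem 4.5 directly to $Y$, with $\alpha$ in place of $s$ and

$$\mu=\tfrac12,\qquad w=w_0,\qquad z_0=0,\qquad \tau=n^{-\zeta'}r_b,\qquad a=\tau^\beta.$$

The densities $q_0$ and $q_\pi$ are bounded in $B^\beta_{2,\infty}$, and their distance is of order $\tau^\beta$. Their means are negligible and their variances are equal. Absorb the mean into $b$ and the standard deviation into a constant $\sigma$. This gives $\mathcal R_n\ge cn^{-2\beta\zeta'}r_b^{2\beta}$.

The term $n^{-2\beta/(2\beta+1)}$ is the classical bound for observed errors ([15], Chapter 2). It follows from Assouad's lemma, by adding the perturbations $\pm c\,\ell_n^\beta\psi_0(\cdot/\ell_n-j)$ to the standard normal density on $[0,1]$. These perturbations preserve the mean and the variance. Taking $\zeta'=\zeta/(2\beta)$ proves (i).

*The exponent.* If $\beta\le2$, then $r_b^4\le r_b^{2\beta}$. If $\alpha\ge d/2$, then $r_b^4\le1/n$. Similarly, by Lemma 4.3, the second condition in (iii) gives $r_\sigma^4\le\Delta^{2\beta}+1/n$. So (i) and (ii) imply (3) when $s\le d$.

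If $s>d$, apply (ii) with $d$ in place of $s$, enlarging $L$ if necessary. The exponent $\nu$ increases with $s$, and it is already at least $1/(2\beta+1)$ at $s=d$. Hence (3) holds in this case as well. □
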